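# Maximal Consistent Tree Patterns Can Be Listed in Output-Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximal, that is, most general, tree patterns consistent with given positive and negative examples. A tree pattern is any first-order term, and its variables may repeat. We show that one maximal pattern can be found in polynomial time. All of them can be listed in time $M^{O(\log M\log\log M)}$, where $M$ is the input size plus the number of patterns listed. Both results also hold when a given number of negative examples may be misclassified. With maximality taken in the subsumption order, the first result refutes an NP-completeness claim of Arimura (1994) unless $P=NP$. The second extends quasi-polynomial dualization from the Boolean cube to the lattice of terms.

## 1 Preliminary

This section fixes the notation and reviews the problem. Let $\Sigma$ be a finite ranked alphabet with a constant and at least one other symbol. It is part of every input, with arities written in unary.

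By a *tree pattern*, or *pattern*, we mean a term built from $\Sigma$ and variables. The number of nodes of $p$ is $|p|$, and $L(p)$ is its set of ground instances. Positions are sequences of positive integers, and $p/\alpha$ is the subterm that $p$ *carries* at position $\alpha$. Two positions are *comparable* if one is a prefix of the other. For a set $X$ of positions and a sequence $w$, put $Xw=\{\alpha w\mid\alpha\in X\}$.

If $p=q\theta$ for a substitution $\theta$, we write $p\le q$ and say that $q$ *covers* $p$. This is a partial order on patterns up to renaming, and $p\le q$ implies $|q|\le|p|$. Every nonempty finite set of patterns has a least upper bound, its *lgg*. Both the order and the lgg are computable in polynomial time [13, 14].

**Theorem 1 (Arimura et al. [2])** *If $|\Sigma|>k$ and $L(p)\subseteq L(q_1)\cup\dots\cup L(q_k)$, then $p\le q_i$ for some $i$.*

In particular, $\le$ agrees with inclusion of languages.

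Let $Pos$ and $Neg$ be finite sets of ground trees, and let $0\le r\le|Neg|$. A pattern is *$r$-consistent* if it covers all of $Pos$ and at most $r$ members of $Neg$. For $r=0$ we say *consistent*. Let $G_r$ be the set of maximal $r$-consistent patterns. The set $G_0$ is the general boundary of Mitchell's version space [12]. It can be exponentially large [11], so we measure the time needed to list it in terms of the output as well as the input.

Arimura [1] proved that consistency is NP-complete for the class $\mathcal{TPL}^k$ of unions of at most $k$ tree pattern languages, for each $k\ge2$. For a single pattern he proposed the members of $G_0$ as the simplest hypotheses, and stated without proof that finding one is NP-complete [1, Theorem 7]. We read "maximal" there in terms of $\le$, the only order on patterns that the report defines. Minimizing the number of symbols is a different problem, which we do not treat. Section 2 finds a maximal pattern in polynomial time. Section 3 contains our main result, which lists all of them.

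For monomials, listing $G_0$ amounts to listing the minimal transversals of a hypergraph, a task called *dualization*. Fredman and Khachiyan [10] solved it in time $M^{O(\log M/\log\log M)}$. Elbassioni obtained quasi-polynomial bounds for several products of posets [8] and for distributive lattices [9]. For general lattices given by their irreducible elements, Babin and Kuznetsov [3] ruled out output-polynomial time unless $P=NP$. Most general consistent hypotheses have also been studied for conjunctive queries [7].

Repeated variables take tree patterns outside these positive results. The generalizations of a term need not form a distributive lattice, and $f(x,\dots,x)$ with $n\ge2$ arguments has $2^{n-1}-1$ immediate generalizations. Moreover, an equality between two subterms can be imposed where they stand or higher up in the tree.

## 2 One maximal pattern is easy to find

A *cut* of $p$ is a nonempty set $X$ of positions at which $p$ carries one and the same subterm. Its positions are pairwise incomparable. Let $p[X\leftarrow s]$ be the result of putting $s$ at every position of $X$. Let $p[X]=p[X\leftarrow z]$ for a new variable $z$, so that $p\le p[X]$.

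An *elementary instance* of $q$ is obtained by identifying two variables, or by substituting $f(z_1,\dots,z_j)$ for one variable, where $f\in\Sigma$ and the $z_i$ are new and distinct. The next lemma is essentially due to Reynolds [14].

**Lemma 2** *If $p<q$, then $p<p[X]\le q$ for some cut $X$ of $p$, and $p\le q'<q$ for some elementary instance $q'$ of $q$. A strictly increasing chain starting at $p$ has at most $|p|$ steps.*

**Proof.** Let $p=q\theta$. Since $\theta$ is not a renaming, $q$ has a variable $x$ such that $x\theta$ is not a variable, or $x\theta=y\theta$ for another variable $y$ of $q$. Let $X$ be the set of occurrences of $x$ in $q$. To get $q'$, expand $x$ by the root symbol of $x\theta$ in the first case, and identify $x$ with $y$ in the second.

Let $\rho(p)\ge0$ be $|p|$ minus the number of distinct variables of $p$. Suppose that $p<p[X]$ and that $X$ carries $s$. The cut removes $|X|(|s|-1)$ nodes and at most $|s|-1$ variables, and it adds one variable. Hence $\rho(p[X])<\rho(p)$. By the first part, $p<q$ implies $\rho(q)<\rho(p)$. □

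There may be exponentially many cuts, but a negative example forbids very few of them.

**Lemma 3** *Let $O$ be the set of all occurrences of a subterm $s$ in $p$, and let $b$ be a pattern with $b\not\le p$. Then $b\le p[X]$ for at most two nonempty proper subsets $X$ of $O$.*

**Proof.** Let $b=p[X]\theta$, and let $z$ be the new variable. Then $b$ carries $z\theta$ on $X$ and $s\theta$ on $O\setminus X$. These terms differ, since otherwise $b=p\theta$. Thus $b$ determines the partition $\{X,O\setminus X\}$. □

**Theorem 4** *Given an $r$-consistent pattern $p$, a member of $G_r$ that covers $p$ can be found in polynomial time.*

**Proof.** For each subterm of $p$, with occurrence set $O$, try the cut $O$ and any $2|Neg|+1$ nonempty proper subsets of $O$, or all of them if there are fewer. If some $p[X]>p$ is $r$-consistent, replace $p$ by it and repeat. By Lemma 2 there are at most $|p|$ replacements.

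Suppose that $p$ is not maximal. By Lemma 2, some $p[X]>p$ is $r$-consistent. A cut that destroys $r$-consistency must cover a new negative example, so by Lemma 3 at most $2|Neg|$ proper subsets of each $O$ do this. Hence one of the cuts tried succeeds. □

If $Pos\ne\emptyset$, we start from its lgg, which is $r$-consistent whenever any pattern is. The case $Pos=\emptyset$ is included in Theorem 5 below. So Theorem 7 of [1], read as in Section 1, fails unless $P=NP$.

**Example 1** Let $Pos=\{f(0,0,0,0),f(1,1,1,1)\}$, and let $Neg$ consist of the four trees with one argument $1$ and three arguments $0$. The lgg of $Pos$ is $f(x,x,x,x)$. Renaming any single occurrence of $x$ makes it inconsistent, and yet it is not maximal. We have $G_0=\{f(x,x,y,y),\,f(x,y,x,y),\,f(x,y,y,x)\}$.

## 3 All maximal patterns can be listed in output-quasi-polynomial time

We now state the main theorem. Let $N$ be the total size of $\Sigma$, $Pos$ and $Neg$. Either set of examples may be empty.

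**Theorem 5** *Given $r$ and a set $A\subseteq G_r$ of $t$ patterns, a deterministic algorithm finds a member of $G_r\setminus A$, or reports that $A=G_r$, in time*
$$(N+t)^{O(\ell\log\ell)},\qquad \ell=2+\log_2(t+1),$$
*and in space polynomial in $N+t$. Hence $G_r$ can be listed in time $M^{O(\log M\log\log M)}$, where $M=N+|G_r|$.*

For fixed $t$ the time is polynomial. In particular, we can decide in polynomial time whether a greatest consistent pattern exists.

Say that $p$ *avoids* a set $B$ of patterns if it covers no member of $B$. Every instance of such a $p$ avoids $B$ as well. We derive Theorem 5 from an algorithm for the following problem.

> **DUALIZATION**
> **Instance:** A pattern $g$ and finite sets $A$, $B$ of patterns, such that every member of $A$ covers $g$ and avoids $B$.
> **Task:** Find a pattern that covers $g$, avoids $B$ and is covered by no member of $A$, or report that there is none.

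**Theorem 6** *An instance of* DUALIZATION *of size $K$ can be solved in time $K^{O(\ell\log\ell)}$ and polynomial space, where $\ell=2+\log_2(|A|+1)$.*

We follow a plan known from the Boolean case [10], in the majority form of Boros and Makino [6]. Either a short guess about the unknown pattern disposes of a constant fraction of $A$, or a vote among the members of $A$ reveals that pattern. For terms, we must find the right objects to vote on and keep the number of guesses polynomial.

A position $\alpha$ is *free* in $p$ if $\alpha=uw$, where $u$ is an occurrence of a variable of $p$ and $w$ may be empty. Its *class* is then $[\alpha]_p=Ow$, where $O$ is the occurrence set of that variable. The classes partition the free positions, and $[\alpha w]_p=[\alpha]_pw$. A set of positions is *$p$-closed* if it is a union of classes. We use four facts.

- **(F1)** If $e\le p$, then every position $\alpha$ of $e$ either has the same function symbol in $p$ and $e$, or is free in $p$. In the second case $[\alpha]_p$ is a cut of $e$.
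- **(F2)** If $e\le p$, then the occurrence set of every variable of $e$ is $p$-closed.
- **(F3)** If $e\le p$ and $X$ is a $p$-closed cut of $e$, then $e[X\leftarrow s]\le p$ for every $s$.
- **(F4)** If $X$ is $p$-closed, so is $Xw$. If $Z$ is also $p$-closed, so is $\{\alpha\in X\mid\alpha w\in Z\}$.

Fact (F1) is immediate from $e=p\theta$, and it implies (F2). For (F3), take each variable $x$ of $p$, with occurrence set $O$, and put $s$ at those positions $w$ of $x\theta$ for which $Ow\subseteq X$. Fact (F4) follows from $[\alpha w]_p=[\alpha]_pw$.

Our guesses are *constraints* of two kinds.

1. A pattern $e$. It is *satisfied* by $p$ if $e\le p$. It *eliminates* $a$ if $e\not\le a$.
2. A pair $(S,W)$ of sets of positions of $g$, with $S\neq\emptyset$. It is *satisfied* by $p$ if some variable of $p$ has an occurrence set $O$ with $S\subseteq O\subseteq W$. It *eliminates* $a$ if some $\alpha\in S$ is not free in $a$ or has $[\alpha]_a\not\subseteq W$.

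If $p$ satisfies a constraint that eliminates $a$, then $p\not\le a$. For pairs this follows from (F2).

Put $n=|g|$, $m=|B|$ and $\lambda=\lceil\log_2(2m+2)\rceil$. Number the positions of $g$ from $1$ to $n$; the word "first" below refers to this numbering.

**Lemma 7** *For every nonempty $A'\subseteq A$ we can compute, in polynomial time, a pattern $\mu\ge g$ and a list of constraints with the following property. If $\pi\ge g$ is maximal among the patterns that avoid $B$, then either $\pi=\mu$, or $\pi$ satisfies a listed constraint that eliminates at least $1/16$ of $A'$.*

**Proof.** For a set $X$ of positions, let $\varphi(X)$ be the fraction of the $a\in A'$ for which $X$ is $a$-closed. Call $X$ *stable* if $\varphi(X)>3/4$.

We first grow a small family of cuts of $g$. Let $S$ be a cut of $g$ and $a\in A'$. If every position of $S$ is free in $a$ but $S$ is not $a$-closed, let $\beta(S,a)$ be the first position of $\bigl(\bigcup_{\alpha\in S}[\alpha]_a\bigr)\setminus S$. Otherwise leave it undefined. By (F1), adding $\beta(S,a)$ to $S$ gives a cut of $g$. Let $\nu_S(X)$ be the fraction of the $a\in A'$ for which $\beta(S,a)$ is defined and lies in $X$.

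We give weights to the nonempty sets of at most $\lambda$ positions of $g$, in order of size. A set is *kept* if its weight is at least $16^{-\lambda}$. Singletons have weight $1$. For larger sets,
$$\mathrm{wt}(S)=\sum_{\beta\in S,\ S\setminus\{\beta\}\text{ kept}}\mathrm{wt}(S\setminus\{\beta\})\;\nu_{S\setminus\{\beta\}}(\{\beta\}).$$
Every set of positive weight is a cut of $g$, and the sets of each size have total weight at most $n$. So at most $n\lambda16^\lambda$ sets are kept, and they can be computed in polynomial time.

Let $\mathcal C$ be the family of nonempty subsets of kept sets, and let $\mathcal M$ consist of the inclusion-minimal stable members of $\mathcal C$. Define
$$\mu=\mathrm{lgg}\bigl(\{g\}\cup\{g[X]\mid X\in\mathcal M\}\bigr).$$

For each kept $S$, divide the positions of $g$ into *groups*. A position of $\nu_S$-mass at least $1/(32\lambda)$ forms a group by itself. The others are packed greedily, and a group is completed once its mass reaches $1/(32\lambda)$. There are at most $32\lambda+1$ groups, and each is a singleton or has mass at most $1/(16\lambda)$. We list the following constraints:

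- all pairs $(S,W)$, where $S$ is kept and $W$ is a union of its groups;
- all patterns $b[Y\leftarrow s]$, where $b\in B$, $Y\in\mathcal C$ is a cut of $b$, and $s$ is a subterm of $b$ or of $g$.

Since $2^\lambda\le4m+4$, the whole construction takes polynomial time.

**Claim 1.** *Every nonempty set $X$ of at most $\lambda$ positions of $g$ contains a kept set $S$ with $\nu_S(X)<1/8$.*

*Proof of Claim 1.* Suppose not, and let $c_j$ be the total weight of the kept $j$-element subsets of $X$. Then $c_1\ge1$. Each kept subset of $X$ passes at least $1/8$ of its weight to subsets of $X$ of the next size. Hence, for $j<|X|$,
$$c_{j+1}\ge \frac{c_j}{8}-\binom{|X|}{j+1}16^{-\lambda}.$$
It follows that $c_{|X|}\ge8^{1-\lambda}-2^\lambda16^{-\lambda}>0$, so $X$ is kept. But $\nu_X(X)=0$, a contradiction. (*End of Claim 1*)

Now fix $\pi$, and assume that every listed constraint satisfied by $\pi$ eliminates less than $1/16$ of $A'$. We show that $\pi=\mu$. Write $O_x$ for the occurrence set of a variable $x$ in $\pi$.

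**Claim 2.** *Let $Y\in\mathcal C$ be a cut of $\pi$ carrying $s$. Then $\varphi(Y)<1/16$ in each of the following cases:*

*(i) $s$ also occurs in $\pi$ at a position $u\notin Y$;*

*(ii) $s$ is not a variable, and no variable of $s$ occurs in $\pi[Y]$.*

*Proof of Claim 2.* In both cases $\pi<\pi[Y]$. By maximality, $b=\pi[Y]\theta$ for some $b\in B$ and some $\theta$. Write $g=\pi\eta$.

In case (i), let $e=b[Y\leftarrow b/u]$, which equals $\pi\theta$. In case (ii), let $e=b[Y\leftarrow s\eta]$. This is the instance of $\pi$ obtained by using $\eta$ on the variables of $s$ and $\theta$ on the others. In both cases $e$ is listed and $\pi$ satisfies it.

Let $a\in A'$ be such that $Y$ is $a$-closed. If $e\le a$, then (F3) lets us restore the subterm of $b$ on $Y$, which gives $b\le a$. This is impossible because $a$ avoids $B$. So $e$ eliminates every such $a$. (*End of Claim 2*)

**Claim 3.** *For every variable $x$ of $\pi$, the set $O_x$ is kept and stable.*

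*Proof of Claim 3.* By maximality, $\pi[Y]$ covers a member of $B$ for every nonempty proper subset $Y$ of $O_x$. Lemma 3 gives $2^{|O_x|}-2\le2m$, so $|O_x|\le\lambda$.

Take $S\subseteq O_x$ as in Claim 1, and let $W$ be the union of its groups that meet $O_x$. Then $\pi$ satisfies $(S,W)$, and
$$\nu_S(W)\le\nu_S(O_x)+\lambda\cdot\frac1{16\lambda}<\frac3{16}.$$
If $(S,W)$ does not eliminate $a$, then $S$ is $a$-closed or $\beta(S,a)\in W$. Hence $\varphi(S)>1-\frac1{16}-\frac3{16}=\frac34$. Claim 2(i) now forces $S=O_x$. (*End of Claim 3*)

All nonempty subsets of $O_x$ therefore belong to $\mathcal C$, and Claim 2(i) gives
$$\emptyset\ne Y\subseteq O_x\ \text{ and }\ \varphi(Y)\ge1/16\quad\Longrightarrow\quad Y=O_x.\tag{1}$$

**Claim 4.** *If $\varphi(X)>1/2$ and $\alpha\in X$ is free in $\pi$, then $[\alpha]_\pi\subseteq X$.*

*Proof of Claim 4.* Write $[\alpha]_\pi=O_xw$. The set $Y=\{u\in O_x\mid uw\in X\}$ is nonempty. By (F4) and Claim 3, $\varphi(Y)\ge\varphi(O_x)+\varphi(X)-1>1/4$. So $Y=O_x$ by (1). (*End of Claim 4*)

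**Claim 5.** *Every stable $X\in\mathcal C$ contains a position that is free in $\pi$.*

*Proof of Claim 5.* Suppose not. By (F1), $\pi$ has a function symbol at every position of $X$. If no variable of $\pi$ occurs below $X$, then $\pi$ and $g$ carry the same ground term on $X$. This contradicts Claim 2(ii).

So some variable $x$ occurs at a position of $Xw$, for some $w$. Since $Xw$ is stable by (F4), Claim 4 gives $O_x\subseteq Xw$. Thus $O_x=Yw$ for $Y=\{\alpha\in X\mid\alpha w\in O_x\}$, and $\varphi(Y)>1/2$ by (F4).

Let $y$ be any variable of $\pi$ that occurs at a position of $Yv$, for some $v$. Since $\varphi(Yv)>1/2$, Claim 4 gives $O_y\subseteq Yv$. Thus $O_y=Y'v$ for $Y'=\{\alpha\in Y\mid\alpha v\in O_y\}$, and $\varphi(Y')>1/4$ by (F4). Applying (1) to $Y'w\subseteq O_x$, we get $Y'=Y$. So $O_y=Yv$.

The subterms $\pi/\alpha$ with $\alpha\in Y$ cover the same subterm of $g$, and we have just seen that they have the same variables in the same places. Hence they are equal, and their variables occur nowhere else in $\pi$. Since $Y\subseteq X$ belongs to $\mathcal C$, this contradicts Claim 2(ii). (*End of Claim 5*)

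Let $X\in\mathcal M$. By Claims 5 and 4, it contains a class $O_xw$ of $\pi$. This class is stable and belongs to $\mathcal C$, so it equals $X$. Thus $g[X]\le\pi$ by (F3). We conclude that $\mu=\pi\sigma$ for some $\sigma$.

Conversely, each $O_x$ belongs to $\mathcal M$ by Claim 3 and (1). So $g[O_x]\le\mu$, and $O_x$ is $\mu$-closed by (F2). Its members are positions of $\mu$ that are free in $\mu$. Hence $x\sigma$ is a variable, and it occurs in $\mu$ only on $O_x$. Therefore $\sigma$ is a renaming. □

A pair constraint does not specify a whole occurrence set. We choose these sets only after all guesses have been made.

**Lemma 8** *Given at most $d$ constraints, $d\ge1$, we can find a pattern that covers $g$, avoids $B$ and satisfies them, or report that none exists. The time is $(3d)^{2\lambda d}$ times a polynomial, and the space is polynomial.*

**Proof.** Let $h$ be the lgg of $g$ and the constraints of the first kind. We need $p\ge h$. If there are no pairs, it suffices to test $h$.

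Several pairs may be satisfied through the same variable. We try all partitions of the pairs, of which there are at most $d^d$. Within each part, we take the union of the sets $S$ and the intersection of the sets $W$. This leaves pairs $(S_i,W_i)$, $1\le i\le k$, with $k\le d$, to be satisfied through distinct variables. Each $S_i$ must be a cut of $h$. Let it carry $s_i$, and order the pairs so that $|s_1|\ge\dots\ge|s_k|$.

Call $(X_1,\dots,X_k)$ a *solution* if

- each $X_i$ is a cut of $h$ with $S_i\subseteq X_i\subseteq W_i$,
- positions from different sets $X_i$ are incomparable, and
- $h[X_1]\cdots[X_k]$ avoids $B$.

A solution gives a pattern as required. Conversely, let $p$ be as required, with $h=p\theta$. Keep the $k$ chosen variables, under new names, and apply $\theta$ to the others. The result is an instance of $p$, so the occurrence sets of these variables form a solution.

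Give position number $j$ the cost $2^j$, and consider a solution of least total cost. Let $U_i$ be the set of positions in $W_i\setminus S_i$ that carry $s_i$ in $h$ and are incomparable with all positions of the other sets $X_j$. Then $X_i\setminus S_i\subseteq U_i$.

We claim that $X_i\setminus S_i$ lies among the first $\lambda$ members of $U_i$. Suppose not. Let $h_i$ be obtained from $h$ by making all the cuts except $X_i$. It avoids $B$. By Lemma 3, at most $2m+1$ of its cuts carrying $s_i$ produce a pattern that does not avoid $B$. The first $\lambda$ members of $U_i$ have $2^\lambda\ge2m+2$ subsets $Z$. So some $S_i\cup Z$ can replace $X_i$. It has lower cost, which proves the claim.

It remains to search for this solution. Given $X_1,\dots,X_{i-1}$, let $V_i$ be defined like $U_i$, but with $S_j$ in place of $X_j$ for $j>i$. Then $V_i$ is computable and contains $U_i$. A position $\alpha\in V_i\setminus U_i$ is comparable with some $\beta\in X_j\setminus S_j$, where $j>i$. Since $|s_i|\ge|s_j|$, it is a prefix of $\beta$. Each $\beta$ has at most one prefix carrying $s_i$, so $|V_i\setminus U_i|\le(k-1)\lambda$.

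Hence $X_i\setminus S_i$ consists of at most $\lambda$ of the first $k\lambda$ members of $V_i$. There are at most $(3k)^\lambda$ such sets. We try them depth first for $i=1,\dots,k$ and test each resulting tuple. □

**Proof of Theorem 6.** We search depth first through sequences of constraints, starting from the empty sequence. At each node, let $A'$ consist of the members of $A$ not yet eliminated.

If $A'=\emptyset$, apply Lemma 8 to the sequence, and return the pattern if one is found. Otherwise apply Lemma 7. Return $\mu$ if it avoids $B$ and is covered by no member of $A$. Failing that, branch on every listed constraint that eliminates at least $1/16$ of $A'$.

Every returned pattern is a correct answer. If an answer exists, take a maximal pattern $\pi$ above it that avoids $B$; this is also an answer. By Lemma 7, some branch uses only constraints satisfied by $\pi$ and reaches $\mu=\pi$ or $A'=\emptyset$. In either case a pattern is returned.

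The depth is $d=O(\ell)$, and each node has $K^{O(1)}$ children. Since $2^\lambda=O(K)$, each application of Lemma 8 takes time $K^{O(\ell\log\ell)}$. The stated bounds follow. □

**Example 2** Let $f$ have arity $k+1\ge6$, let $g=f(0,\dots,0)$, and let $B=\{f(1,0,\dots,0)\}$. Let $A$ consist of the $k$ maximal patterns $f(x_i,x_1,\dots,x_k)$, $1\le i\le k$. Each argument position other than the first forms a closed singleton in all but one of them, and these singletons make up $\mathcal M$. So $\mu=f(0,x_1,\dots,x_k)$. This is the missing maximal pattern, although no member of $A$ contains a constant.

For $r=0$ and $Pos\ne\emptyset$, Theorem 5 now follows from Theorems 4 and 6, with $g=\mathrm{lgg}(Pos)$ and $B=Neg$. In general we build $B$ as we go, following Bioch and Ibaraki [4]. We bound its size by the intersection inequality that Boros et al. use for infrequent itemsets, and include a proof of the form we need.

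**Lemma 9 (Boros et al. [5])** *Let $\mathcal S$ and $\mathcal T$ be families of subsets of a finite set $U$. Suppose that the members of $\mathcal S$ have more than $r$ elements and those of $\mathcal T$ have at most $r$. Suppose also that the intersection of any two distinct members of $\mathcal S$ lies in a member of $\mathcal T$. Then $|\mathcal S|\le\max(1,|U||\mathcal T|)$.*

**Proof.** Assume $|\mathcal S|\ge2$, so that $\mathcal T\ne\emptyset$, and use induction on $r$. For $r=0$ the members of $\mathcal S$ are nonempty and disjoint. For $r>0$ and $u\in U$, form $\mathcal S_u$ and $\mathcal T_u$ by taking the members that contain $u$ and deleting $u$. By induction, $|\mathcal S_u|\le1+|U||\mathcal T_u|$. Summing over $u$ gives
$$(r+1)|\mathcal S|\le|U|+r|U||\mathcal T|\le(r+1)|U||\mathcal T|.\qquad\square$$

**Proof of Theorem 5.** We first find polynomially many *seeds* of size at most $2N$ such that every member of $G_r$ covers a seed. If $Pos\ne\emptyset$, its lgg is the only seed. If $Pos=\emptyset$ and $r=|Neg|$, then $G_r$ consists of a single variable and we are done.

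Otherwise, the seeds are the patterns $b[\{\alpha\}\leftarrow s]$, where $b\in Neg$, $\alpha$ is a position of $b$, and $s$ is a subterm of $b$ or has the form $f(z_1,\dots,z_j)$. To see that they suffice, let $\pi\in G_r$, which is not a variable.

- If a variable occurs in $\pi$ at two positions $\alpha$ and $u$, then $\pi[\{\alpha\}]$ covers some $b\in Neg$ by maximality. So $\pi$ covers $b[\{\alpha\}\leftarrow b/u]$.
- If no variable repeats, take a position $\alpha$ at which $\pi$ carries $f(x_1,\dots,x_j)$ with $j\ge0$. Again $\pi[\{\alpha\}]$ covers some $b\in Neg$. So $\pi$ covers $b[\{\alpha\}\leftarrow f(z_1,\dots,z_j)]$.

In particular, $G_r$ is finite and its members have size at most $2N$.

Fix a seed $g$, and let $A_g$ consist of the members of $A$ that cover $g$. Call $p\ge g$ *light* if it covers at most $r$ negative examples, and *heavy* otherwise. We look for a light pattern covered by no member of $A_g$, and hence by no member of $A$. Theorem 4 turns such a pattern into a member of $G_r\setminus A$. Conversely, each member of $G_r\setminus A$ is such a pattern for some seed.

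We maintain a set $B$ of minimal heavy patterns, initially empty. Every light pattern avoids $B$. Repeat the following two steps.

1. For each pair of distinct $b,b'\in B$, compute the lgg $p$ of $g$ and the negative examples covered by both. Since $p\le b$ and $p\le b'$, minimality shows that $p$ is light. If no member of $A_g$ covers $p$, return $p$.
2. Solve DUALIZATION for $g$, $A_g$ and $B$. If there is no answer, then every light pattern is covered by a member of $A_g$, and this seed is finished. If the answer is light, return it. If it is heavy, pass repeatedly to heavy elementary instances that still cover $g$. By Lemma 2, this reaches a minimal heavy pattern in polynomial time. Add it to $B$. It is new, because the answer avoided $B$.

Suppose that step 1 returns nothing. Let $\mathcal S$ and $\mathcal T$ be the families of sets of negative examples covered by the members of $B$ and of $A_g$, respectively. They satisfy the assumptions of Lemma 9. Distinct members of $B$ give distinct sets, since any two of these sets share at most $r$ elements. Hence $|B|\le\max(1,Nt)$.

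So each seed needs at most $Nt+2$ calls to DUALIZATION. Each call has size polynomial in $N+t$ and has $|A_g|\le t$. Theorem 6 gives the stated bounds. Starting from $A=\emptyset$ and repeating lists $G_r$. □

## 4 Discussion

We close with a consequence for unions and two limits of the results. Finding a consistent member of $\mathcal{TPL}^k$ is NP-hard for $k\ge2$ [1]. Over a large enough alphabet, making it maximal adds only polynomial time.

**Corollary 10** *Fix $k$, and let $|\Sigma|>k$. Given a set $Q$ of at most $k$ patterns whose union of languages contains $Pos$ and is disjoint from $Neg$, we can extend that union in polynomial time to a member of $\mathcal{TPL}^k$ that is inclusion-maximal among those disjoint from $Neg$.*

**Proof.** Let $G$ be the set of maximal patterns that avoid $Neg$. By Theorem 4, replace each member of $Q$ by a member of $G$ above it. By Theorem 5 with no positive examples, add members of $G$ until the resulting set $Q^*$ has $k$ elements or equals $G$.

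Let $Q'$ be a set of at most $k$ patterns that avoid $Neg$, whose union contains that of $Q^*$. Theorem 1 and maximality give $Q^*\subseteq Q'$. If $|Q^*|=k$, then $Q'=Q^*$. If $Q^*=G$, then every member of $Q'$ is covered by a member of $Q^*$. In both cases the unions are equal. □

The first limit is that listing $G_0$ contains hypergraph dualization. Given a hypergraph on $\{1,\dots,n\}$ with at least one edge, take distinct constants $c_0,\dots,c_n$ and the positive example $f(c_1,\dots,c_n)$. For each edge, form a negative example by putting $c_0$ at the arguments in that edge. The constants retained by the members of $G_0$ then give exactly the minimal transversals. Our exponent is within a factor $O((\log\log M)^2)$ of the one Fredman and Khachiyan obtained for this special case.

The second limit is that the negative examples must be fully specified. Suppose that they may contain variables standing for unknown subtrees, and that a hypothesis must reject every completion. Then the hardness announced in [1] does hold.

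**Theorem 11** *Let $Neg$ consist of patterns without repeated variables. It is NP-hard to find a pattern $p$ that is maximal subject to $Pos\subseteq L(p)$ and $L(p)\cap L(b)=\emptyset$ for all $b\in Neg$.*

**Proof.** Take a nonempty CNF formula with nonempty clauses. Index the arguments of $f$ by the literals and by two further indices $T$ and $F$. Let $Pos=\{f(0,\dots,0),f(1,\dots,1)\}$. Once there is a negative example, a feasible pattern $p$ must be $f$ applied to variables. Write $i\sim j$ if it has the same variable at $i$ and $j$.

For an index $i$ and a set $J$ of other indices, let $b(i,J)$ have $0$ at $i$, $1$ on $J$, and distinct variables elsewhere. Then $L(p)\cap L(b(i,J))=\emptyset$ if and only if $i\sim j$ for some $j\in J$. Let $Neg$ consist of

- $b(l,\{T,F\})$ for each literal $l$,
- $b(F,\{v,\bar v\})$ for each propositional variable $v$, and
- $b(T,C)$ for each clause $C$.

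The pattern $g=f(x,\dots,x)$ is feasible, and it is the only feasible pattern with $T\sim F$. In any other, the literals $l\sim T$ meet every clause and contain no complementary pair, so the formula is satisfiable. Conversely, a satisfying assignment gives a feasible pattern with two variables, strictly above $g$. Hence a maximal feasible pattern equals $g$ if and only if the formula is unsatisfiable. □
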